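# SQUARE-ROOT ACCELERATION OF RELAXATION FOR NONSYMMETRIC M-MATRICES AND H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct a stationary iterative method that has the square-root rate of convergence of SOR for every H-matrix $A=I-B$, and so for every nonsingular M-matrix with unit diagonal. No symmetry, consistent ordering or real spectrum is assumed. Let $A$ have $m$ nonzero entries, and let positive vectors with $|B|v\le(1-\varepsilon)v$ and $|B|^Tu\le(1-\varepsilon)u$ be given. In exact arithmetic, the method reduces a weighted Euclidean error by a factor $\tau$ in $O(\varepsilon^{-1/2}\log(2/(\varepsilon\tau)))$ sweeps of $O(m\log(2/\varepsilon))$ operations each, with absolute constants. If $B$ is irreducible and $u,v$ are the Perron vectors of $|B|$, it attains Kahan's factor $\sqrt{\omega_b-1}$ with sweeps of $O(m\log n)$ operations. For real $A$, the same bounds hold for linear complementarity problems. We also show how to compute a suitable pair $u,v$. Finally, we give M-matrices for which the AOR method, with or without the preconditioner $I+L+U$, has no such rate for any ordering or any real parameters.

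AMS Mathematics Subject Classification : 65F10, 65F08, 90C33.

*Key words and phrases* : M-matrix, H-matrix, AOR iterative method, precondition, Kahan's theorem, complementarity problem.

## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A=I-B,\qquad B=L+U,\tag{1}$$
where $L$ and $U$ are strictly lower and strictly upper triangular complex matrices of order $n\ge2$. Let $m\ge n$ be the number of nonzero entries of $A$, and let $|B|=(|b_{ij}|)$. We call $A$ an H-matrix if $\rho(|B|)<1$. If also $B\ge0$, then $A$ is a nonsingular M-matrix. These are the Z-matrices of the form (1) for which the Jacobi method converges.

The AOR method [1] has the iteration matrix
$$L_{r,w}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU].\tag{2}$$
To make it faster for Z-matrices, many authors apply it to $PAx=Pb$. In papers [2] and [3], $P=I+S$ eliminates one entry in each row. In paper [4], Wang, Zhang and Tan used all the entries:
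$$P'=I+L+U,\qquad \bar A=P'A=I-B^2.$$
They compared the resulting iteration matrix $\bar L_{r,w}$ with $L_{r,w}$ for $0\le r\le w\le1$.

Such comparisons say which of two spectral radii is smaller. For symmetric matrices much more is known. Young [5] showed that overrelaxation gains an order of magnitude in the consistently ordered case, and Kahan removed the condition on the ordering.

**Theorem** (Kahan [6]; see [7, Chapter 4]). Let $A$ be a symmetric irreducible nonsingular M-matrix, and let $\omega_b=2/(1+\sqrt{1-\rho(B)^2})$. Then
$$\omega_b-1\le\rho(L_{\omega_b,\omega_b})\le\sqrt{\omega_b-1}.$$

Thus, if $\rho(B)=1-\varepsilon$, the number of sweeps per digit falls from order $\varepsilon^{-1}$ to order $\varepsilon^{-1/2}$. We ask whether a relaxation method can do the same for every nonsymmetric M-matrix. The usual approaches meet the following difficulties.

(i) Changing the ordering, tuning $r$ and $w$, and applying $P'$ are not enough. We prove this in Theorem 5.1.

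(ii) Polynomial acceleration is not enough. Let $B$ be $1-\varepsilon$ times a long cyclic shift, and let $b$ be a coordinate vector. After $k$ products with $B$ or $B^T$ at most $2k+1$ entries are nonzero, while the entries of the solution decay only like $(1-\varepsilon)^j$. Goyal and Grand-Clément [8] give a lower bound of this type, and they obtain acceleration for reversible Markov chains.

(iii) The HSS method [9] and the Peaceman–Rachford method [10, 11] have square-root rates for suitable nonsymmetric problems, but each step requires the solution of shifted linear systems.

We call a pair of positive vectors $(u,v)$ a *$\sigma$-scaling* if
$$|B|v\le\sigma v,\qquad |B|^Tu\le\sigma u,\tag{3}$$
and we put $\|x\|_{u,v}=(\sum_i u_i|x_i|^2/v_i)^{1/2}$. Such a pair exists for every $\sigma>\rho(|B|)$: take $v=(\sigma I-|B|)^{-1}\mathbf1$ and $u=(\sigma I-|B|^T)^{-1}\mathbf1$, where $\mathbf 1=(1,\dots,1)^T$. If $B$ is irreducible, the Perron vectors of $|B|$ give one for $\sigma=\rho(|B|)$.

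For $0<\sigma\le\mu<1$, we define
$$\omega=\frac2{1+\sqrt{1-\mu^2}},\qquad q=\sqrt{\omega-1},\qquad \ell=\min\Big\{1+\ln n,\ \Big\lceil\log_2\frac1{\mu-\sigma}\Big\rceil\Big\},\tag{4}$$
where $\ell=1+\ln n$ if $\mu=\sigma$.

In this paper, we answer the question with a method that we call *path overrelaxation* (POR). Given a $\sigma$-scaling, it is a stationary iteration on vectors of length $m+n$ whose iteration matrix has spectral norm at most $q$. Its construction and each of its sweeps cost $O(m\ell)$ operations (Theorem 3.1). An operation is an exact arithmetic operation, a comparison or a square root, and all constants in $O(\cdot)$ are absolute.

The idea starts from $P'$. Passing from $B$ to $B^2$ joins every arc entering a vertex to every arc leaving it. This doubles the distance covered in one step, but it causes fill-in when repeated. We join the arcs only in pairs, so that their number never grows. The main point is that, on the space of arcs, *any* such pairing gives an exact identity made of plane rotations.

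**Remark 1:** To our knowledge, all earlier operation counts for this class of the form $m f(\varepsilon)$ per digit have $f(\varepsilon)$ at least of order $\varepsilon^{-1}$. Given a scaling, we obtain $\varepsilon^{-1/2}$ up to logarithms of $\varepsilon$.

A different line of work solves M-matrix systems by graph sparsification. Under polynomial bounds on the entries and condition numbers, the cost is $m(\log n)^{O(1)}$ with randomization [12, 13, 14] and $m^{1+o(1)}$ without it [15]. The paper [16] treats complementarity problems for symmetric Laplacians in nearly linear time. These algorithms are asymptotically faster than ours when $\varepsilon^{-1/2}$ exceeds their dimension-dependent factors. The POR method is deterministic, and its sweeps need no sparsification and no inner solves.

Some of our tools are known. A reflection followed by a contraction is the pattern of the Peaceman–Rachford method [10, 11], and reflections on the space of arcs occur in Szegedy's quantum walk [17]. Joining two arcs is the usual step in decomposing a flow into paths and cycles. Lemma 2.1(4) is the normalized lattice section of signal processing [18]. Section 4 follows the continuation idea of [13]. The new ingredient is Theorem 2.1.

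## 2. Construction of the path reversal matrix

We need the following definitions and lemmas.

A *form* is a linear function of $x\in\mathbb C^n$. An *elementary step* replaces at most two entries of a list by at most two new entries, using a fixed matrix of spectral norm at most $1$, and leaves the other entries unchanged. A product of $N$ elementary steps has spectral norm at most $1$ and can be applied in $O(N)$ operations.

An *arc* is a quadruple $e=(i,j,c,g)$ with $i,j\in\{1,\dots,n\}$, weight $c>0$, and $g\in\mathbb C$, $|g|<1$. It leaves the vertex $i$ and enters the vertex $j$, and it is a *loop* if $i=j$. With $s=\sqrt{1-|g|^2}$, we attach to it the forms
$$f_e=\frac{\sqrt c}{s}(x_i-gx_j),\qquad h_e=\frac{\sqrt c}{s}(x_j-\bar gx_i).\tag{5}$$

**Lemma 2.1.** Each of the following replacements, in either direction, can be made by one elementary step.

(1) $(\kappa_1\phi,\kappa_2\phi)\leftrightarrow(|\kappa_1|^2+|\kappa_2|^2)^{1/2}\phi$, for any form $\phi$ and scalars $\kappa_1,\kappa_2$.

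(2) $(f_{e_1},f_{e_2})\leftrightarrow(f_e,\chi)$ and $(h_{e_1},h_{e_2})\leftrightarrow(h_e,\chi)$, with the same form $\chi$ in both, if
$$e_1=(i,k,c,g_1),\qquad e_2=(k,j,c,g_2),\qquad e=(i,j,c,g_1g_2).$$

(3) $f_e\leftrightarrow h_e$, if $e$ is a loop.

(4) $(f_e,\sqrt c\,x_j)\leftrightarrow(\sqrt c\,x_i,h_e)$, if $e=(i,j,c,g)$.

*Proof.* (1) Use the unit vector in the direction of $(\kappa_1,\kappa_2)^T$ and its adjoint. If $\kappa_1=\kappa_2=0$, use zero matrices.

(2) Let $s_1,s_2,s$ belong to $e_1,e_2,e$. Then
$$s^2=s_1^2+|g_1|^2s_2^2=s_2^2+|g_2|^2s_1^2.\tag{6}$$
Put
$$\chi=\frac{\sqrt c}{s s_1s_2}\big(s^2x_k-\bar g_1s_2^2x_i-g_2s_1^2x_j\big).$$
Substituting (5) and using (6), we have
$$\binom{f_e}{\chi}=\frac1s\begin{pmatrix}s_1&g_1s_2\\-\bar g_1s_2&s_1\end{pmatrix}\binom{f_{e_1}}{f_{e_2}},\qquad
\binom{h_e}{\chi}=\frac1s\begin{pmatrix}\bar g_2s_1&s_2\\ s_2&-g_2s_1\end{pmatrix}\binom{h_{e_1}}{h_{e_2}}.$$
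By (6), both transformations are unitary.

(3) For a loop, $h_e=\frac{1-\bar g}{1-g}f_e$, and the factor has modulus $1$.

(4) From (5),
$$\binom{\sqrt c\,x_i}{h_e}=\begin{pmatrix}s&g\\-\bar g&s\end{pmatrix}\binom{f_e}{\sqrt c\,x_j},$$
and this matrix is unitary. □

Now consider a list of arcs without loops. Parallel arcs are allowed. Let $c_i^{\rm in}$ and $c_i^{\rm out}$ be the total weights entering and leaving $i$, and let $t_i=\min\{c_i^{\rm in},c_i^{\rm out}\}$. The *degree* of $i$ is the number of arcs entering or leaving it.

A *splice at $k$* takes one arc entering $k$ and one arc leaving $k$, and proceeds as follows.

(a) If their weights differ, split the heavier arc into two parallel arcs with the same $g$, one of which has the weight of the lighter arc. The other is called the remainder.

(b) Replace the two arcs of equal weight by the joined arc $e$ of Lemma 2.1(2).

(c) If $e$ is a loop, delete it.

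A splice has three properties. First, it does not increase the number of arcs. Second, it preserves every difference $c_i^{\rm in}-c_i^{\rm out}$ and increases no $t_i$. Third, it lowers the degree of $k$, and the only degree that can rise is that of the other end of the remainder, which rises by at most $1$.

**Lemma 2.2.** Let a list of at most $m$ arcs without loops be given, where $m\ge n$.

(1) For every integer $J\ge1$, there is a sequence of at most $2mJ$ splices after which each $t_i$ is at most $2^{-J}$ times its initial value. It can be found in $O(mJ)$ operations.

(2) There is a sequence of at most $2m(1+\ln n)$ splices after which all $t_i$ are zero. It can be found in $O(m\log n)$ operations.

*Proof.* We keep the arcs at each vertex in doubly linked lists, so that one splice costs $O(1)$.

(1) It suffices to describe one round that halves every $t_i$. We treat the vertices $k=1,\dots,n$ in turn. Suppose that $n_1$ arcs enter $k$ and $n_2$ arcs leave $k$ when its turn comes. If $n_1n_2=0$, we do nothing.

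Otherwise, select the $\lceil n_1/2\rceil$ heaviest entering arcs and the $\lceil n_2/2\rceil$ heaviest leaving arcs. This costs $O(n_1+n_2)$ by linear-time selection [19]. Splice selected entering arcs with selected leaving arcs, keeping each remainder selected, until one of the two selections is empty. Each selection has weight at least $t_k/2$, so $t_k$ is at least halved.

Each splice lowers the number of selected arcs, and at least two selected arcs are present before the last splice. Hence the number of splices at $k$ is at most
$$\lceil n_1/2\rceil+\lceil n_2/2\rceil-1\le(n_1+n_2)/2.$$

Let $\Psi$ be the sum of the degrees of the vertices not yet treated. Initially $\Psi\le2m$. Treating $k$ removes the term $n_1+n_2$ from $\Psi$, and each splice adds at most $1$. Therefore $\Psi$ falls by at least $(n_1+n_2)/2$, and the sum of $n_1+n_2$ over the round is at most $4m$. The round thus has at most $2m$ splices and costs $O(m)$.

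(2) Choose an untreated vertex $k$ of smallest degree, splice at $k$ until $t_k=0$, and repeat. When $j$ vertices are untreated, this degree is at most $2m/j$, and it bounds the number of splices at $k$. The total is at most $2m\sum_{j=1}^n1/j\le2m(1+\ln n)$.

To find $k$, keep the untreated vertices in buckets indexed by degree, and scan the buckets from $0$. The scan costs $O(1+\deg k)$, and each splice requires $O(1)$ changes of bucket. □

We return to (1), and assume (3) and (4). Let $V=\operatorname{diag}(v)$. We replace $A$, $x$, $b$ by $V^{-1}AV$, $V^{-1}x$, $V^{-1}b$, and put $d_i=u_iv_i$ and $D=\operatorname{diag}(d_i)$. In the new variables, (3) becomes
$$\sum_j|b_{ij}|\le\sigma,\qquad\sum_id_i|b_{ij}|\le\sigma d_j,\tag{7}$$
and the norm $\|\cdot\|_{u,v}$ becomes $\|x\|_D=(x^*Dx)^{1/2}$. We work in these variables in Sections 2 and 3.

Let $\Gamma$ be the list containing, for each $b_{ij}\ne0$, the arc
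$$e=(i,j,c_e,q\zeta_e),\qquad c_e=\frac{d_i|b_{ij}|}{\mu},\qquad\zeta_e=\frac{b_{ij}}{|b_{ij}|}.$$
Put $\alpha_i=d_i-c_i^{\rm out}$ and $\beta_i=d_i-c_i^{\rm in}$. By (7),
$$t_i\le\frac{\sigma}{\mu}d_i,\qquad\min\{\alpha_i,\beta_i\}\ge\frac{\mu-\sigma}{\mu}d_i.\tag{8}$$
We define two $(m+n)\times n$ matrices, with one row for each arc $e$ from $i$ to $j$ and two rows for each vertex $i$:
$$Ex=\begin{pmatrix}(\sqrt{c_e}\,x_i)_e\\(\sqrt{\alpha_i}\,x_i)_i\\0\end{pmatrix},\qquad
Fx=\begin{pmatrix}(\sqrt{c_e}\,\zeta_ex_j)_e\\0\\(\sqrt{\beta_i}\,x_i)_i\end{pmatrix}.$$
Each row has at most one nonzero entry, and
$$E^*E=F^*F=D,\qquad \mu E^*F=DB.\tag{9}$$

Now we can state the main result of this section.

**Theorem 2.1.** Let (7) hold with $0<\sigma\le\mu<1$. Then one can construct, in $O(m\ell)$ operations, a matrix $Q$ of order $m+n$ as a product of $O(m\ell)$ elementary steps, such that
$$Q(E-qF)=F-qE,\qquad\|Q\|_2\le1.\tag{10}$$
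If $B$ is real, then $Q$ is real.

*Proof.* Let $s_0=\sqrt{1-q^2}$. The coordinates of $(E-qF)x/s_0$ are the forms
$$f_e\ \ (e\in\Gamma),\qquad\sqrt{\alpha_i}\,x_i/s_0,\qquad-q\sqrt{\beta_i}\,x_i/s_0,\tag{11}$$
and the coordinates of $(F-qE)x/s_0$ are
$$\zeta_eh_e\ \ (e\in\Gamma),\qquad-q\sqrt{\alpha_i}\,x_i/s_0,\qquad\sqrt{\beta_i}\,x_i/s_0.\tag{12}$$
It suffices to turn the list (11) into the list (12) by $O(m\ell)$ elementary steps. Put
$$a_i=\frac{\alpha_i+q^2\beta_i}{1-q^2},\qquad a_i'=\frac{q^2\alpha_i+\beta_i}{1-q^2}.$$
Then
$$a_i-a_i'=\alpha_i-\beta_i=c_i^{\rm in}-c_i^{\rm out},\qquad\min\{a_i,a_i'\}\ge\min\{\alpha_i,\beta_i\}.\tag{13}$$

Apply Lemma 2.2 to $\Gamma$. If $\ell=1+\ln n$, we use part (2). Otherwise we use part (1) with $J=\ell$, so that $2^{-J}\le\mu-\sigma$. Denote the final list by $\hat\Gamma$, and mark its quantities with hats. In both cases, (8) and (13) give $\hat t_i\le\min\{a_i,a_i'\}$. Since splices preserve $c_i^{\rm in}-c_i^{\rm out}$, we obtain
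$$\hat c_i^{\rm in}=\hat t_i+\max\{a_i-a_i',0\}\le a_i,\qquad a_i-\hat c_i^{\rm in}+\hat c_i^{\rm out}=a_i'.\tag{14}$$
We now make three passes.

*First pass.* By Lemma 2.1(1), replace the two vertex forms of $i$ in (11) by $\sqrt{a_i}\,x_i$. Then follow the splices in order, always holding $f_e$ for each arc $e$ of the current list.

When an arc is split, split its form by Lemma 2.1(1). When two arcs are joined, apply Lemma 2.1(2) and set aside the form $\chi$. When a loop $e$ is deleted, turn $f_e$ into $h_e$ by Lemma 2.1(3) and set it aside. At the end we hold $f_e$ for all $e\in\hat\Gamma$, the forms $\sqrt{a_i}\,x_i$, and the forms set aside.

*Second pass.* By the inequality in (14) and Lemma 2.1(1), we can split $\sqrt{a_i}\,x_i$ into one form $\sqrt{c_e}\,x_i$ for each arc $e\in\hat\Gamma$ entering $i$, and the form $(a_i-\hat c_i^{\rm in})^{1/2}x_i$. Do this for every $i$, and then apply Lemma 2.1(4) to every arc of $\hat\Gamma$. This produces $h_e$ for each $e\in\hat\Gamma$, and one form $\sqrt{c_e}\,x_i$ for each arc $e\in\hat\Gamma$ leaving $i$.

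Merge the latter forms with $(a_i-\hat c_i^{\rm in})^{1/2}x_i$. By the equality in (14), the result is $\sqrt{a_i'}\,x_i$. This pass has $O(m)$ steps.

*Third pass.* Undo the splices in reverse order, always holding $h_e$ for each arc $e$ of the current list. To undo a splice with joined arc $e$, we have $h_e$ available, either because $e$ is in the current list or because $e$ was a deleted loop. We also have the form $\chi$ set aside for this splice. Lemma 2.1(2) turns $(h_e,\chi)$ into $(h_{e_1},h_{e_2})$. If an arc was split, Lemma 2.1(1) merges the forms of its two parts.

At the end we hold $h_e$ for all $e\in\Gamma$ and the forms $\sqrt{a_i'}\,x_i$. Multiply each $h_e$ by $\zeta_e$, and split each $\sqrt{a_i'}\,x_i$ into the two vertex forms in (12).

We have reached the list (12) with at most five steps for each splice and $O(m)$ other steps. The coefficients of each step are found in $O(1)$ operations, and they are real if $B$ is real. □

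## 3. Convergence results of the POR method

Let $\tilde x$ be an initial guess, and put $z^0=q(F-qE)\tilde x$. The POR method is
$$\begin{aligned}x^k&=\frac1{2-\omega}\big(2D^{-1}E^*z^k+\omega b\big),\\ z^{k+1}&=qQ\big((2-\omega)Ex^k-z^k\big),\qquad k=0,1,\dots\end{aligned}\tag{15}$$
Eliminating $x^k$, we have
$$z^{k+1}=\mathcal Pz^k+q\omega QEb,\qquad\mathcal P=qQ\,(2ED^{-1}E^*-I).$$
From (4), we also have
$$2q=\mu\omega,\qquad2-\omega=1-q^2=\omega\sqrt{1-\mu^2},\qquad q\le e^{-\sqrt{1-\mu^2}}.\tag{16}$$
The inequality holds because $q^2=(1-y)/(1+y)\le e^{-2y}$ for $y=\sqrt{1-\mu^2}$.

**Theorem 3.1.** Let a $\sigma$-scaling be given, let $0<\sigma\le\mu<1$, and let $x_*$ be the solution of (1). Then

(1) the construction of the method and each sweep cost $O(m\ell)$ operations;

(2) $\rho(\mathcal P)\le\|\mathcal P\|_2\le q=\sqrt{\omega-1}$;

(3) for every $k\ge0$,
$$\|x^k-x_*\|_D\le\frac{2q^k}{\sqrt{1-\mu^2}}\,\|\tilde x-x_*\|_D.\tag{17}$$

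*Proof.* Part (1) follows from Theorem 2.1. By (9), $ED^{-1}E^*$ is an orthogonal projection. Hence $2ED^{-1}E^*-I$ is unitary, and (10) gives part (2).

Put $z_*=q(F-qE)x_*$. By (9) and (16),
$$2D^{-1}E^*z_*=\omega Bx_*-2q^2x_*=(2-\omega)x_*-\omega Ax_*.\tag{18}$$
So the first line of (15) maps $z_*$ to $x_*$. Moreover,
$$(2-\omega)Ex_*-z_*=(1-q^2)Ex_*-qFx_*+q^2Ex_*=(E-qF)x_*.\tag{19}$$
By (10), the second line of (15) then returns $z_*$. Thus $z_*$ is a fixed point, and
$$\|z^k-z_*\|_2\le q^k\|z^0-z_*\|_2\le2q^{k+1}\|\tilde x-x_*\|_D,$$
where we used $\|Ex\|_2=\|Fx\|_2=\|x\|_D$. Since $\|D^{-1}E^*z\|_D\le\|z\|_2$, we have
$$\|x^k-x_*\|_D\le\frac2{2-\omega}\|z^k-z_*\|_2.$$
Finally, $2q/(2-\omega)=\mu/\sqrt{1-\mu^2}$ by (16), which gives (17). □

Different choices of $\mu$ give the following two corollaries.

**Corollary 3.1.** Let a $(1-\varepsilon)$-scaling $(u,v)$ be given, where $0<\varepsilon<1$, and let $0<\tau<1$. Take $\mu=1-\varepsilon/2$. Then the construction and each sweep cost $O(m\log(2/\varepsilon))$ operations, and the error in the norm $\|\cdot\|_{u,v}$ is at most $\tau$ times that of $\tilde x$ as soon as
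$$k\ge\sqrt{\frac2\varepsilon}\,\ln\frac3{\tau\sqrt\varepsilon}.$$

*Proof.* Here $\ell\le\lceil\log_2(2/\varepsilon)\rceil$ and $1-\mu^2\ge\varepsilon/2$. Apply (16) and (17). □

**Corollary 3.2.** Let $A$ be an irreducible H-matrix, and let $u,v$ be the left and right Perron vectors of $|B|$. Take $\mu=\sigma=\rho(|B|)$. Then
$$\rho(\mathcal P)\le\sqrt{\omega_b-1},\qquad\omega_b=\frac2{1+\sqrt{1-\rho(|B|)^2}},$$
and each sweep costs $O(m\log n)$ operations. If the nonzero numbers $u_i|b_{ij}|v_j$ are all equal, each sweep costs $O(m)$.

*Proof.* Only the last statement remains. If all weights are equal, no arc is ever split, and each splice lowers the number of arcs. So there are at most $m$ splices. □

**Remark 2:** In Corollary 3.2, suppose that the original matrix $B$ is symmetric and nonnegative, and take $u=v$. Then $\alpha_i=\beta_i=0$, and the permutation $Q$ that exchanges each arc with its reverse satisfies (10). Using $QE=F$ and $Q^2=I$, we can eliminate $z^k$ from (15) and obtain
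$$x^{k+1}=\omega_b(Bx^k+b)+(1-\omega_b)x^{k-1},\qquad k\ge1.$$
By [20], this is the SOR method for the matrix $\begin{pmatrix}I&-B\\-B&I\end{pmatrix}$, whose Schur complement is the preconditioned matrix $P'A$ of [4]. Thus (15) extends this classical iteration to nonsymmetric matrices, with the same convergence factor.

The proof also covers a nonlinear problem. Let $A$, $b$ and $\tilde x$ be real, and consider
$$Ax+\Phi(x)\ni b,\qquad\Phi(x)=\varphi_1(x_1)\times\dots\times\varphi_n(x_n),\tag{20}$$
where each $\varphi_i$ is a maximal monotone graph on $\mathbb R$. The change of variables in Section 2 preserves this form. We replace the first line of (15) by the $n$ scalar inclusions
$$(2-\omega)x^k+\omega\Phi(x^k)\ni2D^{-1}E^*z^k+\omega b.\tag{21}$$

If $\varphi_i$ is the normal cone of $[0,\infty)$, then (20) is the linear complementarity problem
$$x\ge0,\qquad Ax-b\ge0,\qquad x^T(Ax-b)=0,\tag{22}$$
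and (21) simply takes the positive part of the vector $x^k$ in (15).

**Theorem 3.2.** Under the assumptions of Theorem 3.1, the real problem (20) has a unique solution $x_*$, and the iterates defined with (21) satisfy (17). Apart from solving the scalar inclusions (21), each sweep costs $O(m\ell)$ operations.

*Proof.* By (9), $\|B\|_D\le\mu$. The scalar resolvents $(1+\varphi_i)^{-1}$ are everywhere defined and nonexpansive. Hence $x\mapsto(I+\Phi)^{-1}(Bx+b)$ is a contraction, and (20) has a unique solution $x_*$.

Put $\phi_*=b-Ax_*\in\Phi(x_*)$ and $z_*=q(F-qE)x_*$. The identities (18) and (19) hold for any vector $x_*$, so $z_*$ is again a fixed point. Let $\phi^k\in\Phi(x^k)$ be the element that gives equality in (21), and put
$$\xi=x^k-x_*,\qquad\eta=z^k-z_*,\qquad\psi=\phi^k-\phi_*.$$
Then $(2-\omega)\xi+\omega\psi=2D^{-1}E^T\eta$, and $\xi^TD\psi\ge0$ by monotonicity. Therefore
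$$\|(2-\omega)E\xi-\eta\|_2^2=\|\eta\|_2^2-\omega(2-\omega)\,\xi^TD\psi\le\|\eta\|_2^2,$$
which gives $\|z^{k+1}-z_*\|_2\le q\|\eta\|_2$. Also,
$$(2-\omega)\|\xi\|_D^2\le2(E\xi)^T\eta\le2\|\xi\|_D\|\eta\|_2.$$
These are the two estimates used to prove (17). □

## 4. Computation of the scaling vectors

Now we return to the original variables. If $A$ is uniformly strictly diagonally dominant by both rows and columns, we can take $u=v=\mathbf1$. In general, the POR method can compute its own scaling from an upper bound for $\rho(|B|)$.

**Theorem 4.1.** Let a number $\gamma$ with $\rho(|B|)<\gamma<1$ be given. Put $\varepsilon=1-\gamma$ and $K=\mathbf1^T(\gamma I-|B|)^{-1}\mathbf1$. Then a $(1-\varepsilon/2)$-scaling with entries in $[1/2,3K]$ can be computed in
$$O\big(m\,\varepsilon^{-1/2}\log(2/\varepsilon)\,\log^2(2K/\varepsilon)\big)$$
operations. The number $K$ need not be known.

*Proof.* Let $M=|B|$ and $p=(\gamma I-M)^{-1}\mathbf1$. The Neumann series gives
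$$\sum_{k\ge0}M^k\mathbf1\le p\le K\mathbf1,\qquad n\le K,\qquad\|M\|_\infty\le K,\qquad Mp\le\gamma p.$$
We describe the computation of $v$. At each stage $u$ is computed in the same way from $M^T$, which has the same $K$.

First, let $N\ge1$ be the least index with $2^{-N}M^N\mathbf1\le\mathbf1$, and put $v=\sum_{k<N}2^{-k}M^k\mathbf1$. Then $N\le1+\log_2K$, $\mathbf1\le v\le K\mathbf1$, and
$$Mv=2(v-\mathbf1+2^{-N}M^N\mathbf1)\le2v.$$
So we start with a $2$-scaling.

Suppose that we have a $\sigma$-scaling with entries in $[1/2,3K]$, where $\gamma+\varepsilon/2<\sigma\le2$. Put $\delta=(\sigma-\gamma)/4$ and $G=(\sigma+\delta)I-M$. We shall compute a $(\sigma-\delta)$-scaling.

Start from $b^0=2\cdot\mathbf1$. For $j=0,1,\dots$, compute $y^j$ such that
$$Gy^j=b^j+e^j,\qquad\|e^j\|_\infty\le2^{-j-2},\tag{23}$$
and put $b^{j+1}=2\delta y^j$. Stop at the first index $N$ with $\|b^N\|_\infty\le1/2$.

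Since $G^{-1}\ge0$ and $Gp\ge5\delta p$, we have $G^{-1}p\le p/(5\delta)$. By induction $|b^j|\le2^{1-j}p$, because
$$|b^{j+1}|\le\tfrac25\big(2^{1-j}+2^{-j-2}\big)p\le2^{-j}p.$$
Hence $N=O(\log2K)$. For $v'=\sum_{j<N}y^j$, the terms telescope:
$$\big((\sigma-\delta)I-M\big)v'=2\cdot\mathbf1+\sum_{j<N}e^j-b^N.$$
The entries of the right-hand side lie in $[1,3]$. Since $\gamma<\sigma-\delta<2$, the Neumann series gives $\frac12\mathbf1\le v'\le3p\le3K\mathbf1$. Also $Mv'\le(\sigma-\delta)v'$, as required.

It remains to estimate the cost of (23). For the matrix $I-M/(\sigma+\delta)$, the current pair $(u,v)$ is a $(1-\delta/3)$-scaling, since $\sigma+\delta<3$. We apply Corollary 3.1 with initial guess $0$, and test the residual after each sweep. We have
$$\|G^{-1}b^j\|_\infty\le\frac{2^{1-j}K}{5\delta},\qquad\|G\|_\infty\le4K.$$
Passing from the relative error in $\|\cdot\|_{u,v}$ to the relative error in $\|\cdot\|_\infty$ costs a factor of at most $6K\sqrt n\le6K^{3/2}$. Therefore $\tau=\delta/(40K^4)$ ensures (23).

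Since $\delta>\varepsilon/8$, each solve takes $O(\delta^{-1/2}\log(2K/\varepsilon))$ sweeps of cost $O(m\log(2/\varepsilon))$. Each stage multiplies $\sigma-\gamma$ by $3/4$, and we stop when $\sigma\le\gamma+\varepsilon/2=1-\varepsilon/2$. Thus the sum of $\delta^{-1/2}$ over the stages is $O(\varepsilon^{-1/2})$, and the bound follows. □

**Corollary 4.1.** Let $0<\varepsilon<1$ be given with $\|B\|_\infty\le1-\varepsilon$ or $\|B\|_1\le1-\varepsilon$. Then the solution of (1), and for real data the solution of (22), can be computed to relative error $\tau\in(0,1)$ in the maximum norm in
$$O\Big(m\,\varepsilon^{-1/2}\log\frac2\varepsilon\,\Big(\log^2\frac{2n}\varepsilon+\log\frac1\tau\Big)\Big)$$
operations, with no further input.

*Proof.* Use Theorem 4.1 with $\gamma=1-\varepsilon/2$, for which $K\le2n/\varepsilon$. Then apply Corollary 3.1 or Theorem 3.2 with $\tilde x=0$. The change of norm costs a factor of at most $6K\sqrt n$. □

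This corollary covers PageRank on an arbitrary directed graph and the evaluation of a discounted Markov chain, reversible or not.

## 5. Comparison results of the POR method and the AOR-type methods

Here we show that Kahan's theorem has no analogue for the AOR-type methods of [4] with the preconditioner $P'$, or for the classical ones. Let $C_p$ denote the cyclic permutation matrix of order $p$.

**Theorem 5.1.** Let $0<\theta<1$ and $A=I-\theta(C_3\oplus C_4)$. Then, for every ordering of the unknowns and all real $r$ and $w\ne0$,

(1) $\rho(L_{r,w})\ge1-3600(1-\theta)$;

(2) $\rho(\bar L_{r,w})\ge1-3600(1-\theta)$;

(3) $\rho(\mathcal P)\le e^{-\sqrt{1-\theta^2}}$, where $u=v=\mathbf1$ and $\mu=\sigma=\theta$.

*Proof.* Part (3) follows from Theorem 3.1 and (16). For (1) and (2) we may assume $\theta\ge0.99$, since otherwise the bounds are negative.

Both $A$ and $\bar A=I-B^2$ have unit diagonal, and their graphs are disjoint unions of cycles. Let $p$ be the length of a cycle, and let $\kappa$ be the product of the moduli of its entries. For $A$, the pairs $(p,\kappa)$ are $(3,\theta^3)$ and $(4,\theta^4)$. For $\bar A$, they are $(3,\theta^6)$ and, twice, $(2,\theta^4)$.

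In any ordering, a number $\nu\in\{1,\dots,p-1\}$ of the entries of a cycle lie below the diagonal. By (2), the eigenvalues $\lambda$ belonging to this cycle are the roots of
$$(\lambda-1+w)^p=\kappa\,\big(r(\lambda-1)+w\big)^\nu w^{p-\nu}.\tag{24}$$
So the numbers $t=(\lambda-1)/w$ are the roots of the monic polynomial
$$\pi(t)=(1+t)^p-\kappa(1+rt)^\nu.$$
Suppose that the spectral radius is $1-\eta$ with $\eta>3600(1-\theta)$. Then every root satisfies $\eta\le|wt|\le2$.

We first show that $|w|\le24$. Otherwise, write $\pi(t)=t^3+c_2t^2+c_1t+c_0$ for the cycle of length $3$. Its roots have modulus less than $1/12$, so $|c_2|<1/4$ and $|c_1|<1/48$. If $\nu=1$, then $c_2=3$, which is impossible. If $\nu=2$, then $c_2=3-\kappa r^2$ and $c_1=3-2\kappa r$, so that
$$(3-c_1)^2=4\kappa(3-c_2).$$
The left-hand side is less than $9.2$, and the right-hand side exceeds $10$ because $\kappa>0.94$. This is again impossible.

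Next, $-\pi'(0)/\pi(0)$ is the sum of the reciprocals of the roots. Since $\pi(0)=1-\kappa\le6(1-\theta)$ and $\pi'(0)=p-\kappa\nu r$, each cycle satisfies
$$\Big|1-\frac{\kappa\nu r}p\Big|\le\frac{|w|(1-\kappa)}\eta<0.04.$$
Hence the values of $\kappa\nu/p$ for any two cycles differ by a factor less than $1.04/0.96<1.09$.

But $\nu/p\in\{1/3,2/3\}$ for the cycle of length $3$, and $\nu/p\in\{1/4,1/2,3/4\}$ for a cycle of even length. So their values of $\kappa\nu/p$ differ by a factor of at least $\frac98\theta^2>1.1$. This contradiction proves (1) and (2). □

## 6. Example

We take the matrix $A=I-\theta C$ of Theorem 5.1, where $C=C_3\oplus C_4$. For the Gauss–Seidel method, (24) reads $\lambda^p=\kappa\lambda^\nu$, and the best ordering has $\nu=p-1$ on every cycle. The smallest spectral radii over all orderings are therefore $\theta^3$ for $A$ and $\theta^4$ for $\bar A$.

For the POR method, we take $u=v=\mathbf1$ and $\mu=\sigma=\theta$. After the zero rows are omitted, $E=I$ and $F=C$. Thus (10) gives the unitary matrix $Q=(C-qI)(I-qC)^{-1}$, and $\mathcal P=qQ$. Hence $\rho(\mathcal P)=q$, and the bound in Theorem 3.1(2) is attained. These formulas give the following values.

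**Table 1.** Spectral radii for different $\theta$, with the best ordering for each Gauss–Seidel method

| $\theta$ | $\rho(L_{1,1})$ | $\rho(\bar L_{1,1})$ | $\rho(\mathcal P)$ |
|---|---|---|---|
| 0.9 | 0.7290 | 0.6561 | 0.6268 |
| 0.99 | 0.9703 | 0.9606 | 0.8676 |
| 0.999 | 0.9970 | 0.9960 | 0.9562 |
| 0.9999 | 0.9997 | 0.9996 | 0.9860 |

Table 1 shows that $P'$ improves the asymptotic rate of convergence by the fixed factor $4/3$, whereas the gain of the POR method grows like $(1-\theta)^{-1/2}$.

**Remark 3:** In general, the bound for one POR sweep exceeds the cost of one AOR sweep by a factor of order $\ell$. We do not know whether this factor can be removed for all H-matrices.
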